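# Global Convergence of Online BP Training with Dynamic Learning Rate in the Absence of Convexity

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhang, Xu, Huang and Wang studied online backpropagation (BP) with a learning rate proportional to the height of the current error above a target level. The level lies $\delta_m$ below the best error so far, where $\delta_m\to0$ and $\sum\delta_m^2=\infty$. Their proof of global convergence needs convex errors, which excludes sigmoid networks. This paper removes convexity by normalizing the rate and multiplying it, for each example, by a positive random number whose variance is four times its mean. It is shown that: 1) the best error converges almost surely to the global minimum, and the weights converge in probability to the set of global minimizers; 2) the condition $\sum\delta_m^2=\infty$ is also necessary whenever a spurious local minimum exists; and 3) the hypotheses hold for logistic networks with one hidden layer of any width, for almost every choice of weight decay coefficients. The minimum error need not be known, and no noise is added to the weights or gradients.**

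***Index Terms*—Backpropagation, cooling schedule, dynamic learning rate, global convergence, nonconvex optimization.**

## I. Introduction

Online BP trains a feedforward network by visiting the examples in turn and taking one gradient step on each. Once the error function and the initial weights are fixed, only the learning rate remains to be chosen. It is natural to ask whether this choice alone can lead the procedure past spurious local minima to a global one.

Deterministic analyses such as [2], [3] give convergence to stationary points. Zhang *et al.* [1] aimed at the global minimum. Adapting a rule of Nedić and Bertsekas [4], they estimated the minimum error by the best observed error minus $\delta_m$. They proved global convergence when $\delta_m\to0$, $\sum\delta_m^2=\infty$ and every individual error is convex. However, the squared error of a sigmoid network is bounded, so it is convex only if it is constant.

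Without convexity, global guarantees usually rest on very wide networks [5] or on added noise. Simulated annealing needs a temperature of order $1/\log m$, with a constant determined by the depth of the wells [6], [7]. Fang *et al.* [8] let the noise grow with the objective value, Choi [9] tuned this device by the running minimum, and Engquist *et al.* [10] obtained algebraic rates. The case of a known zero minimum is treated in [11]. The idea that error-dependent noise can single out the lowest minimum belongs to these works. It is also known that multiplicative noise produces power-law tails and escape rates [12], [13], and that random step lengths make Newton's method for complex polynomials globally convergent [14].

The fluctuations of online training are harder to exploit than added noise. They may have rank one, and with a small constant rate they need not favor the global minimum [15]. For a recent study of predetermined rate decay as an annealing device, see [16].

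We show that a randomized form of the rate in [1] is globally convergent without convexity. The criterion on $\delta_m$ turns out to be exactly $\sum\delta_m^2=\infty$. Unlike Hajek's criterion [6], it contains no constant of the landscape. The single schedule $\delta_m=(m+1)^{-1/2}$ works for all barrier heights and gives an error of order $m^{-1/2}$, in probability, in every dimension. To our knowledge, no such result was available for a method that controls only the learning rate.

Section II defines the procedure, and Section III states the results. They are proved in Section IV and illustrated in Section V. Section VI concludes.

## II. Online BP Training with a Randomized Dynamic Learning Rate

Consider a network with $p$ inputs, $n$ hidden neurons and one output. Its weights $w=(\omega,V)\in\mathbb R^d$ consist of the output weights $\omega\in\mathbb R^n$ and the matrix $V$ with rows $v_1,\dots,v_n$. Hidden thresholds are absorbed into the inputs. Let $g(s)=1/(1+e^{-2s})$. For the examples $(x^j,t^j)$, $j=0,\dots,J-1$, put
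$$\ell_j(w)=\tfrac12\Big(t^j-g\Big(\sum_{i=1}^n\omega_i\,g(v_ix^j)\Big)\Big)^2 .$$
With weight decay coefficients $\lambda_i>0$, the individual and total errors are
$$E_j(w)=\ell_j(w)+\tfrac12\sum_{i=1}^d\lambda_iw_i^2,\qquad E=\sum_{j=0}^{J-1}E_j. \tag{1}$$
Until Theorem 4, the $E_j$ may be any functions satisfying the stated assumptions.

*Assumption 1:* Each $E_j$ is real analytic, and there are $\mu,M>0$ such that, for all $w$,
$$\|\nabla E_j(w)\|^2\le M(1+\|w\|^2),\qquad \langle\nabla E_j(w),w\rangle\ge\mu\|w\|^2-M .$$

Then $E$ grows quadratically. Denote its minimum by $E^*$ and the set of its global minimizers by $\Omega^*$.

The examples are presented in a fixed order. Cycle $m$ is
$$w^{m,0}=w^m,\qquad w^{m,j+1}=w^{m,j}-\eta_{m,j}\nabla E_j(w^{m,j}),\qquad w^{m+1}=w^{m,J}. \tag{2}$$
The learning rate is
$$\eta_{m,j}=\beta_{m,j}\,\alpha_m,\qquad \alpha_m=\min\Big\{\frac{E(w^m)-E_m^{lev}}{C^2(w^m)},\ \bar\alpha\Big\}, \tag{3}$$
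where
$$C^2(w)=\sum_j\|\nabla E_j(w)\|^2,\qquad E_m^{lev}=R_m-\delta_m,\qquad R_m=\min_{k\le m}E(w^k). \tag{4}$$

Throughout, $(\delta_m)$ is positive, nonincreasing and tends to zero. The multipliers $\beta_{m,j}$ are independent copies of a positive random variable $\beta$ with support $[0,\infty)$ and finite third moment. Write
$$b=\mathbb E\beta,\qquad \kappa=\operatorname{Var}(\beta)/b .$$
For instance, the exponential law with mean $4$ has $\kappa=4$. The cap, a device also used in [17], is any number with $0<\bar\alpha\le\mu b/(M\,\mathbb E\beta^2)$.

The main changes from [1] are that $\beta$ is unbounded and drawn for each example, and that $C^2$ is measured at the current weights. Computing $\alpha_m$ costs one extra pass through the data per cycle.

The role of the number $4$ can be seen informally. Suppose that $R_m$ equals the value at a local minimizer $\bar w$, and let $u=E(w^m)-E(\bar w)$. To leading order, one cycle changes $\|w^m-\bar w\|^2$ on average by
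$$\alpha_mb\,[-4u+\kappa(u+\delta_m)].$$
At $\kappa=4$, the restoring force of the well cancels against the fluctuation, whatever the Hessian and the dimension. An outward drift of order at least $\delta_m^2$ remains. This suggests the condition
$$\sum_{m=0}^\infty\delta_m^2=\infty. \tag{5}$$

## III. Global Convergence Results

Let $\mathcal R(w)$ be the set of points obtainable from $w$ by finitely many cycles (2) with arbitrary rates $\eta_{m,j}\ge0$.

*Assumption 2:* The Hessian of $E$ is nonsingular at every stationary point, and $C^2(w)>0$ for all $w$.

*Assumption 3:* For every $w$, the infimum of $E$ over $\mathcal R(w)$ is $E^*$.

Assumption 3 is necessary for any learning rate to be globally convergent from every initial point. Under Assumptions 1 and 2, $E$ has finitely many stationary points.

**Theorem 1:** Let Assumptions 1–3 hold, let $\kappa=4$, and suppose (5). Then, for every $w^0$:

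1. $R_m\to E^*$ almost surely;
2. $\operatorname{dist}(w^m,\Omega^*)\to0$ and $E(w^m)\to E^*$ in probability.

**Theorem 2:** If in addition $\delta_m=(m+1)^{-1/2}$, then
$$\lim_{a\to\infty}\ \limsup_{m\to\infty}\ \mathbb P\big(E(w^m)-E^*>a/\sqrt m\,\big)=0 .$$

The next theorem shows that (5) cannot be weakened and that the value $4$ cannot be lowered.

**Theorem 3:** Let Assumptions 1 and 2 hold, and let $\bar w$ be a local minimizer with $E(\bar w)>E^*$. Suppose that either

1. $\kappa=4$ and $\sum\delta_m^2<\infty$; or
2. $\kappa<4$ and $\delta_m=(m+1)^{-1/2}$.

Then for every $w^0$ near $\bar w$, with positive probability, $E(w^m)\ge E(\bar w)$ for all $m$.

Finally, the assumptions can be verified for actual networks.

**Theorem 4:** Let $E_j$ have the form (1), and suppose that either

1. the $\ell_j$ are the network errors of Section II, the targets lie in $\{0,1\}$, both values occur, and no input coordinate vanishes on all examples; or
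2. the $\ell_j$ are any analytic functions with bounded gradients such that, for each $w$ and $i$, the numbers $\partial_i\ell_0(w),\dots,\partial_i\ell_{J-1}(w)$ are not all equal.

Then Assumptions 1–3 hold for almost every $\lambda\in(0,\infty)^d$.

*Remark 1:* No relation between the width and the number of examples is required. The data need not be fitted exactly, and the initial weights are arbitrary. The $\lambda_i$ may be as small, and as nearly equal, as desired.

*Remark 2:* Convergence in probability cannot be replaced by almost sure convergence in Theorem 1(2). Lemma 4 below applies to global minimizers too, so excursions become rare but never cease. The best weights found so far do approach $\Omega^*$ almost surely.

*Remark 3:* The results are asymptotic. The exponent in Theorem 2 is universal, but the waiting time for the global basin is not. Our proof of Assumption 3 uses rare sequences of long steps and gives no useful bound on that time.

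## IV. Proof of the Main Results

The pair $(w^m,R_m)$, called the state, is a time-inhomogeneous Markov chain. We write $\mathbb P_{m,w,R}$ for its law started from $(w,R)$ at time $m$, and $\mathbb E_m$ for expectation given the history $\mathcal F_m$ up to $w^m$. The positive constants $c,K$ may change from line to line. They do not depend on time, on the state, or on the radius $r$ introduced below.

### A. Proof of Theorem 1

Six lemmas are needed. The first describes one cycle.

**Lemma 1:** We have $\sup_m\mathbb E\|w^m\|^2<\infty$. Moreover, let $\alpha=\alpha_m$ and $D=w^{m+1}-w^m$. Uniformly for $w^m$ in a compact set, with gradients taken at $w^m$,
$$\mathbb E_mD=-\alpha b\nabla E+O(\alpha^2),\qquad \mathbb E_m\|D\|^3=O(\alpha^3),$$
$$\mathbb E_mDD^T=\alpha^2\Big[\kappa b\sum_j\nabla E_j\nabla E_j^T+b^2\nabla E\nabla E^T\Big]+O(\alpha^3).$$

*Proof:* Put $M'=1+2M/\mu$. By Assumption 1 and the choice of $\bar\alpha$, the mean of $\|w^{m,j+1}\|^2-M'$ over $\beta_{m,j}$ is at most
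$$(1-\mu b\alpha)(\|w^{m,j}\|^2-M').$$
The first factor lies in $[0,1]$, because Assumption 1 forces $\mu^2\le M$. For $w^m$ outside a large ball, $\alpha$ is bounded below, since $E$ grows quadratically and $R_m\le E(w^0)$. Hence $\mathbb E_m\|w^{m+1}\|^2\le(1-c)\|w^m\|^2+K$, which gives the first claim.

For $w$ in a compact set and all $y$, smoothness and linear growth give $\|\nabla E_j(y)-\nabla E_j(w)\|\le K\|y-w\|$. Since $\beta_{m,j}$ is independent of the preceding steps, induction on $j$ shows that $w^{m,j}-w^m$ is $O(\alpha)$ in conditional $L^3$ norm. Thus
$$D=-\alpha\sum_j\beta_{m,j}\nabla E_j(w^m)+O(\alpha^2)$$
in that norm, and the formulas follow. ∎

Fix a stationary point $\bar w$, which may be a saddle, and a small $r>0$. Let
$$H=\nabla^2E(\bar w),\qquad S=\frac1{C^2(\bar w)}\sum_j\nabla E_j(\bar w)\nabla E_j(\bar w)^T .$$
The matrix $S$ is positive semidefinite with trace $1$. Suppressing the index $m$, put
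$$z=w^m-\bar w,\quad u=\tfrac12z^THz,\quad \rho=R_m-E(\bar w),\quad \gamma=\delta-\rho,\quad q=E(w^m)-E^{lev}_m .$$
Call the state *local* if $\|z\|<r$, $\delta\le r$ and $\rho\ge0$. At a local state the cap is inactive, and for some constant $K_0>0$,
$$\begin{gathered}\rho\le K_0\|z\|^2,\qquad u\ge-K\|z\|^3,\\ q=u+\gamma+O(\|z\|^3),\qquad c\delta\le\alpha\le Kq\le K(\delta+\|z\|^2).\end{gathered} \tag{6}$$

Write $\Delta\phi=\mathbb E_m\phi(z+D)-\phi(z)$ and
$$\mathcal L_q\phi=-\langle Hz,\nabla\phi\rangle+\tfrac\kappa2\,q\operatorname{tr}(S\nabla^2\phi).$$
Let $\phi$ be smooth away from $0$ and positively homogeneous of degree $\nu\in[1,3]$. Its second-order Taylor remainder is at most $K\|z\|^{\nu-3}\|D\|^3$. This follows from its third derivatives if $\|D\|\le\|z\|/2$, and by bounding each term otherwise. Lemma 1 therefore gives, at local states,
$$\Delta\phi=\alpha b\Big[\mathcal L_q\phi+O\big(\|z\|^{\nu+1}+\alpha\|z\|^{\nu-1}+\alpha^2\|z\|^{\nu-3}\big)\Big]. \tag{7}$$
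For $\phi=\|z\|^2$ there is no Taylor remainder, and the last error term can be replaced by $\alpha^2$. In that case, and when $\nu=3$, the formula also holds at $z=0$.

Since $S$ may be singular, powers of $\|z\|$ need not have a strict drift. We correct them by angular terms, in the spirit of [18].

**Lemma 2:** Let $\kappa=4$. There are $\theta>0$ and functions $U,W$, smooth and positive away from $0$ and homogeneous of degrees $1$ and $3$, such that
$$\begin{aligned}\mathcal L_uW&\ge\|z\|^3&&\text{if }u\ge-\theta\|z\|^2,\\ \mathcal L_qU&\le-\|z\|&&\text{if }0\le q\le u+\theta\|z\|^2,\ z\ne0 .\end{aligned}$$

*Proof:* By homogeneity we may take $\|z\|=1$. There
$$\mathcal L_q\|z\|^\nu=2\nu\,[\,q-u+(\nu-2)\,q\,z^TSz\,].$$
Let $\Gamma=\{\|z\|=1,\ u\ge0\}$ and $\Gamma_0=\{z\in\Gamma:\ u\,z^TSz=0\}$. Take a unit eigenvector $v$ of $S$ with eigenvalue $\sigma>0$. Put $t=\langle v,z\rangle/\|z\|$ and
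$$\varphi_\nu=-\|z\|^{\nu-2}u-N^{-3/2}\|z\|^\nu\cos(Nt).$$
On the unit sphere, the second term has gradient $O(N^{-1/2})$ and Hessian $N^{1/2}\cos(Nt)\nabla t\nabla t^T+O(N^{-1/2})$. At a point of $\Gamma_0$, either $u=0$, or else $t=0$ and $\nabla t=v$. Hence on $\Gamma_0$,
$$\mathcal L_u\varphi_\nu=\|Hz\|^2+u\,\big(2\sigma N^{1/2}+O(1)\big)+O(N^{-1/2}).$$
As $H$ is nonsingular, we can fix $N$ so that this is positive for $\nu=1,3$.

Set $W=\|z\|^3+\varepsilon\varphi_3$ and $U=\|z\|-\varepsilon\varphi_1$. On $\Gamma$,
$$\begin{aligned}\mathcal L_uW&=6u\,z^TSz+\varepsilon\mathcal L_u\varphi_3,\\ -\mathcal L_uU&=2u\,z^TSz+\varepsilon\mathcal L_u\varphi_1,\\ -\mathcal L_0U&=2u+\varepsilon\mathcal L_0\varphi_1 .\end{aligned}$$
In each line the first term is nonnegative, and the coefficient of $\varepsilon$ is positive wherever that term vanishes. For small $\varepsilon$, all three expressions are therefore positive on the compact set $\Gamma$, and $U,W$ are positive on the sphere.

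Since $\mathcal L_q$ is affine in $q$, we get $\mathcal L_qU<0$ for $0\le q\le u$. Compactness supplies the margin $\theta$. Multiplying $U$ and $W$ by constants completes the proof. ∎

**Lemma 3:** Let $\kappa=4$. There is $A>0$ such that, for small $r$, every local state satisfies
$$\Delta(\|z\|^2+AW)\ge\alpha b\,[\,4\gamma+\|z\|^3-Kr(|\gamma|+\delta)\,], \tag{8}$$
$$\Delta(\|z\|^2-AW)\le\alpha b\,[\,4\gamma-\|z\|^3+Kr(|\gamma|+\delta)\,], \tag{9}$$
$$\Delta U\le-\tfrac12\alpha b\|z\|\quad\text{if }\gamma\le\tfrac12\theta\|z\|^2. \tag{10}$$

*Proof:* We have $\mathcal L_q\|z\|^2=4(q-u)$ and $\mathcal L_qW=\mathcal L_uW+O(|q-u|\,\|z\|)$. By (6), (7) and Lemma 2,
$$\Delta\|z\|^2=\alpha b\,[4\gamma+O(\|z\|^3+r\delta)],$$
$$\Delta W\ge\alpha b\,[\|z\|^3-Kr(\|z\|^3+|\gamma|+\delta)].$$
Taking $A$ large and then $r$ small gives (8) and (9).

The condition in (10) implies $z\neq0$, $q\le u+\theta\|z\|^2$ and $\alpha\le K\|z\|^2$. Hence (7) gives $\Delta U\le\alpha b(-\|z\|+K\|z\|^2)$. ∎

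The next lemma is the central step. One difficulty is that the level may lie above $E(\bar w)$. Then $\gamma<0$, and the drift in (8) points inward.

**Lemma 4:** Let $\kappa=4$ and suppose (5). For every small $r_0>0$ there is $r\in(0,r_0/2)$ with the following property. From any local state, the first time $\tau$ at which the state is not local is almost surely finite, and $\mathbb P(\|z_\tau\|\le r_0)\ge1/2$.

*Proof:* Let $\vartheta=\min\{1/2,\theta/(4K_0)\}$ and $B=20\sqrt{K_0}$. Define
$$h_m=\Big(\sqrt{(\rho_m)_+}-\sqrt{(1-\vartheta)\delta_m}\Big)_+,\qquad X_m=\|z_m\|^2+AW(z_m)-Bh_mU(z_m).$$
At a local state, put $s=(\rho-(1-\vartheta)\delta)_+$. Then
$$\gamma\ge\vartheta\delta-s,\qquad |\gamma|\le\delta+s,\qquad s\le2h\sqrt\rho\le2h\sqrt{K_0}\,\|z\| .$$
If $h>0$, then $\gamma<\vartheta\delta\le2\vartheta\rho\le\theta\|z\|^2/2$. Thus (10) yields
$$-Bh\,\Delta U\ge5\alpha bs,$$
and this is trivial when $h=0$.

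Since $R_m$ is nonincreasing, $h_{m+1}\le h_m+d_m$, where $d_m=\sqrt{\delta_m}-\sqrt{\delta_{m+1}}$. Also $\mathbb E_mU(z_{m+1})\le K$. Combining these facts with (8), for small $r$ we obtain
$$\mathbb E_mX_{m+1}-X_m\ge\alpha b\,[\,3\vartheta\delta+\|z\|^3\,]-Kd_m .$$

Put $Y_m=X_m$ if $\|z_m\|\le r_0$, and $Y_m=-1$ otherwise. For small $r_0$, the process $Y_m$ is bounded and at most $1/4$.

A jump from a local state to $\|z\|>r_0$ requires $\|D\|\ge r_0/2$. Hence $|Y_{m+1}-X_{m+1}|\le K\|D\|^3$, with $K$ depending on $r_0$. The mean of this error is at most
$$K\alpha^3\le Kr\alpha(\delta+\|z\|^3). \tag{11}$$
Decreasing $r$ and using $\alpha\ge c\delta$, we find that before $\tau$,
$$\mathbb E_mY_{m+1}-Y_m\ge c\delta_m^2-Kd_m .$$

The sum of the $d_m$ from the starting time onward is at most $\sqrt r$. Since $Y$ is bounded, $\sum_{m<\tau}\delta_m^2$ has finite mean, and (5) forces $\tau<\infty$ almost surely.

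The initial value of $Y$ is at least $-Kr^2$. Optional stopping therefore gives, for small $r$,
$$-\tfrac14\le\mathbb EY_\tau\le\tfrac14-\mathbb P(\|z_\tau\|>r_0).\qquad∎$$

We say that a bound on $\mathbb P_{m,w,R}$ holds *near* $(y,\bar R)$ if it holds for all large $m$ and all states $(w,R)$ in a neighborhood of $(y,\bar R)$. Let $R_\infty=\lim R_m$.

**Lemma 5:** Suppose Assumptions 1–3 and (5), and let $E(y)\ge\bar R\ge E^*$.

1. If $E(y)>\bar R$, $a\ge\bar R$ and $a>E^*$, there are $N\ge0$ and $\varepsilon>0$ such that $\mathbb P_{m,w,R}(E(w^{m+N})<a-\varepsilon)\ge\varepsilon$ near $(y,\bar R)$.
2. If $\bar R>E^*$, and either $E(y)>\bar R$ or $\nabla E(y)\ne0$, there is $\varepsilon>0$ such that $\mathbb P_{m,w,R}(R_\infty<\bar R-\varepsilon)\ge\varepsilon$ near $(y,\bar R)$.

*Proof:* 1) By Assumption 3, some choice of rates leads through cycle endpoints $y=y_0,y_1,\dots,y_N$ with $E(y_N)<a$. Each $E(y_k)-\bar R$ is an analytic function of the rates and is nonzero when all rates vanish. After a small perturbation, all rates are positive and $E(y_k)\ne\bar R$ for every $k$. Stop the path when it first enters $\{E<a\}$. Then $E(y_k)>\bar R$ for $k<N$.

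With the level $\bar R$, formula (3) gives a positive $\alpha$ at each $y_k$, $k<N$. Suitable positive multipliers therefore produce this path. The endpoint of $N$ cycles depends continuously on the initial state, on $\delta_m,\dots,\delta_{m+N-1}$, and on the multipliers. Since $\delta_m\to0$ and $\beta$ has full support, the claim follows.

2) If $E(y)>\bar R$, apply 1) with $a=\bar R$. Otherwise $E(y)=\bar R$ and $\nabla E(y)\neq0$. Put $F(w)=E(w)-\bar R+\|w-y\|^2$. For small $r$, start late from a state with $F(w)\le r^2/4$ and $R\ge\bar R-r^2/2$. Let $\tau$ be the first time at which $\|w^k-y\|\ge r$ or $E(w^k)<\bar R-r^2/2$.

Before $\tau$ we have $c\delta_k\le\alpha_k\le K(r+\delta_k)$. By Lemma 1, the conditional mean increment of $F$ is
$$-\alpha_kb\,\langle\nabla E,\nabla F\rangle+O(\alpha_k^2)\le-c\delta_k .$$
Since $F\ge E^*-\bar R$ and $\sum\delta_k=\infty$, the time $\tau$ is almost surely finite and $\mathbb EF(w^\tau)\le r^2/4$. But $F(w^\tau)\ge r^2/2$ unless $E(w^\tau)<\bar R-r^2/2$. The probability of the latter event is therefore bounded below. ∎

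For stability we smooth $U$ at scale $\sqrt\delta$. Fix a smooth convex function $\psi$ on $[0,\infty)$ that is constant on $[0,1/2]$ and satisfies $\psi(t)=t$ for $t\ge2$. Put
$$U^\delta=\sqrt\delta\,\psi(U/\sqrt\delta),\qquad U_m=U^{\delta_m}(z_m).$$
Since $\psi(t)-t\psi'(t)\ge0$, the function $U^\delta$ is nondecreasing in $\delta$. Also
$$\max\{U,\sqrt\delta/2\}\le U^\delta\le U+2\sqrt\delta .$$

**Lemma 6:** Let $\kappa=4$. For small $r$, every local state satisfies
$$\mathbb E_mU_{m+1}\le(1-c\alpha_m)U_m+K\delta_m^{3/2}. \tag{12}$$

*Proof:* By monotonicity in $\delta$, it suffices to bound $\Delta U^\delta$. Fix a large constant $K_1$.

If $\|z\|^2\ge K_1\delta$, then (10) applies, because $\gamma\le\delta$. Moreover $U^\delta=U$ within distance $\|z\|/2$ of $z$. Thus
$$|\Delta U^\delta-\Delta U|\le K\sqrt\delta\,\alpha^3/\|z\|^3\le K\alpha\|z\|^2,$$
and (12) follows.

If $\|z\|^2<K_1\delta$, then $\alpha\le K\delta$ and $\alpha U_m\le K\delta^{3/2}$. Since $\|\nabla U^\delta\|\le K$ and $\|\nabla^2U^\delta\|\le K/\sqrt\delta$ everywhere,
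$$\Delta U^\delta\le K(\alpha\|z\|+\alpha^2/\sqrt\delta)\le K\delta^{3/2}.\qquad∎$$

If $\bar w\in\Omega^*$, then $\rho\ge0$ holds automatically. Optional stopping in (12) then shows that, from a local state at time $m$,
$$\mathbb P\big(\|z_k\|\ge r\text{ for some }k\in[m,m+N]\big)\le \frac Kr\big(\|z_m\|+\sqrt{\delta_m}+N\delta_m^{3/2}\big). \tag{13}$$

*Proof of Theorem 1:* 1) By Lévy's zero–one law, almost surely
$$\mathbb P(R_\infty<a\mid\mathcal F_m)\to\mathbf 1_{\{R_\infty<a\}} \tag{14}$$
for every $a$ that is rational or a stationary value of $E$. By Lemma 1 and Fatou's lemma, $(w^m)$ almost surely has a limit point $\bar w$. Fix a sample path with both properties, and suppose that $\bar R:=R_\infty>E^*$. Clearly $E(\bar w)\ge\bar R$.

If $E(\bar w)>\bar R$ or $\nabla E(\bar w)\ne0$, Lemma 5(2) contradicts (14) for a rational $a\in(\bar R-\varepsilon,\bar R)$.

Otherwise $\bar w$ is stationary and $E(\bar w)=\bar R$. Choose $r_0$ so small that no other stationary point lies within distance $r_0$ of $\bar w$, and take $r$ from Lemma 4. The path is in a local state at arbitrarily late times $m$. From such a state, with probability at least $1/2$, either $R_\tau<\bar R$, or else $\bar R\le R_\tau\le R_m$ and $w^\tau$ lies in the compact set
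$$\{y:\ r\le\|y-\bar w\|\le r_0,\ E(y)\ge\bar R\}.$$
Lemma 5(2) applies at every point of this set. A finite cover and the strong Markov property show that $\mathbb P(R_\infty<a\mid\mathcal F_m)$, with $a=E(\bar w)$, is bounded below at all sufficiently late such times. This again contradicts (14).

2) Fix a small $r$ and $\varepsilon\in(0,1)$. Choose $a>E^*$ such that $E(w)<a$ implies $\operatorname{dist}(w,\Omega^*)<\varepsilon r$. By Lemma 1, there is a closed ball $\mathcal B$ with $\mathbb P(w^k\notin\mathcal B)\le\varepsilon$ for all $k$.

Apply Lemma 5(1) with $\bar R=E^*$ on $\mathcal B\cap\{E\ge a\}$, and take a finite cover. We obtain $N_0\ge1$ and $\pi_0>0$ such that, from any late state with $w\in\mathcal B$ and $R$ close to $E^*$, the set $\{E<a\}$ is hit within $N_0$ cycles with probability at least $\pi_0$.

Choose $l$ with $(1-\pi_0)^l\le\varepsilon$, and split the $N=2lN_0$ cycles before time $m$ into $2l$ equal blocks. By Markov's inequality, more than $l$ blocks start outside $\mathcal B$ with probability at most $2\varepsilon$. By part 1), $\{E<a\}$ is therefore hit during $[m-N,m]$ with probability at least $1-3\varepsilon-o(1)$. Applying (13) at the first hit gives
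$$\limsup_{m\to\infty}\mathbb P\big(\operatorname{dist}(w^m,\Omega^*)\ge r\big)\le(3+K)\varepsilon .$$
Let $\varepsilon\to0$. The statement about $E(w^m)$ follows by continuity. ∎

### B. Proof of Theorem 2

Fix a small $r$, and put $N=\lfloor m^{2/3}\rfloor$. On $[m-N,m]$ we have $\delta_k\asymp m^{-1/2}$, so $N\delta_k^{3/2}\to0$. By Theorem 1 and (13), with probability tending to one the state is local for a single $\bar w\in\Omega^*$ throughout this interval.

Let $\mathcal A$ be this event for a given $\bar w$. Iterate (12) for the process killed when it ceases to be local. Since $\alpha_k\ge c\delta_m$,
$$\mathbb E[U_m\mathbf 1_{\mathcal A}]\le Ke^{-cN\delta_m}+K\sqrt{\delta_m}\le K\sqrt{\delta_m}.$$
On $\mathcal A$ we have $E(w^m)-E^*\le KU_m^2$. As $\Omega^*$ is finite, Markov's inequality bounds the upper limit in the theorem by $K/\sqrt a$. ∎

### C. Proof of Theorem 3

Take $r$ so small that $E\ge E(\bar w)$ on the ball $\|z\|<r$. A local state can then cease to be local only by leaving this ball. In each case we construct $Z_m\ge0$ and a summable deterministic sequence $(\epsilon_m)$ such that, at local states,
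$$\mathbb E_mZ_{m+1}\le Z_m+\epsilon_m. \tag{15}$$

*Case 1:* Choose $r_0$ with $AW\le\|z\|^2/2$ for $\|z\|\le r_0$. Put
$$Z_m=\|z_m\|^2-AW(z_m)+B'\sqrt{\delta_m}\,U_m$$
if $\|z_m\|\le r_0$, and $Z_m=1$ otherwise. The truncation error is bounded as in (11). By (9), (12) and $\gamma\le\delta$, for small $r$ the drift is at most
$$5\alpha b\delta-cB'\alpha\sqrt\delta\,U_m+KB'\delta^2 .$$
Since $U_m\ge\sqrt\delta/2$, a large constant $B'$, fixed before $r$, gives (15) with $\epsilon_m=K\delta_m^2$.

*Case 2:* Choose $\nu\in(2,3]$ with $\kappa(\nu-1)<4$, and put $Z_m=\|z_m\|^\nu$. We have $u\ge c\|z\|^2$ and
$$\mathcal L_q\|z\|^\nu\le\nu\|z\|^{\nu-2}\big[-2u+\tfrac\kappa2(\nu-1)q\big].$$
If $\|z\|^2\ge K_1\delta$ with $K_1$ large, (6) and (7) make the drift negative. Otherwise $\alpha\le K\delta$, and a first-order expansion bounds the drift by
$$K(\alpha\|z\|^\nu+\alpha^2\|z\|^{\nu-2}+\alpha^\nu)\le K\delta^{1+\nu/2}.$$
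This is summable because $\nu>2$.

In both cases $Z$ is at least some $c_r>0$ outside the ball. From a local state at time $m$, the probability of ever leaving is therefore at most $(Z_m+\sum_{k\ge m}\epsilon_k)/c_r$. This is below $1/2$ if $m$ is large and $\|z_m\|<r'$, for a suitable $r'<r$.

Finally, let $\|w^0-\bar w\|<r'$. With positive probability, the multipliers of the first $m$ cycles are so small that $\|z_k\|<r'$ for all $k\le m$. The theorem follows. ∎

### D. Proof of Theorem 4

In case 1, put $\zeta_j=\sum_i\omega_ig(v_ix^j)$ and $a_j=(g(\zeta_j)-t^j)g'(\zeta_j)$. Then
$$\partial_{\omega_i}\ell_j=a_j\,g(v_ix^j),\qquad \partial_{v_{ik}}\ell_j=a_j\,\omega_i\,g'(v_ix^j)\,x^j_k. \tag{16}$$
The factor $a_j$ is positive if $t^j=0$ and negative if $t^j=1$. Hence, for each output weight, the partial derivatives of the $\ell_j$ are bounded and never all equal. In case 2 every weight has this property, and we call all of them output weights. In both cases $C^2>0$.

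Since $sg'(s)$ is bounded, (16) shows that $\|\nabla\ell_j\|$ and $|\langle\nabla\ell_j,w\rangle|$ are at most $K(1+\|w\|)$. The same bounds are immediate in case 2. Assumption 1 follows, and the next two lemmas complete the proof.

**Lemma 7:** For almost every $\lambda$, all stationary points of $E$ are nondegenerate.

*Proof:* Fix $I\subset\{1,\dots,d\}$ and let $\ell=\sum_j\ell_j$. On the set of $w$ whose nonzero coordinates are exactly those in $I$, define
$$\Phi(w)=\big(-\partial_i\ell(w)/(Jw_i)\big)_{i\in I}.$$
A stationary point in this set solves $\Phi(w)=\lambda_I$. At a solution, the Jacobian of $\Phi$ is $-\operatorname{diag}(1/(Jw_i))H_{II}$, where $H=\nabla^2E(w)$.

By Sard's theorem, for almost every $\lambda_I$ the solutions are countable and have $\det H_{II}\ne0$. For empty $I$, the only point is $0$ and this determinant is taken to be $1$. At each solution, $\det H$ is a polynomial in the remaining $\lambda_i$, and their product has coefficient $J^{d-|I|}\det H_{II}\ne0$. Thus $\det H\neq0$ almost everywhere. Fubini's theorem and a union over $I$ finish the proof. ∎

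The last lemma adapts the classical fact that Richardson's iteration removes an eigencomponent by a step of length $1/\lambda_i$. It uses the Poincaré–Miranda theorem [19]: a continuous map $f$ from a box in $\mathbb R^k$ to $\mathbb R^k$ has a zero if each $f_i$ is nonpositive on one of the two faces orthogonal to the $i$th axis and nonnegative on the other.

**Lemma 8:** If the $\lambda_i$ are distinct, then $\mathcal R(w)=\mathbb R^d$ for every $w$.

*Proof:* Write $\mathcal R=\mathcal R(w)$. Zero rates are allowed, so examples can be used in any order. The endpoint of $N$ cycles is analytic in the rates, and the sets of such endpoints increase with $N$. This gives the following principle.

(∗) If none of finitely many analytic functions vanishes identically on $\mathcal R$, then the points where all of them are nonzero are dense in $\mathcal R$.

*Step 1: A steering move.* Choose $\varepsilon\in(0,1)$ so that the intervals $Q_i=[(1-\varepsilon)/\lambda_i,(1+\varepsilon)/\lambda_i]$ are disjoint. Given a point $y$ and a set $I$ of coordinates, take one step on example $0$ for each $l\in I$, in order of decreasing $\lambda_l$, with a rate $\eta_l\in Q_l$. The endpoint satisfies
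$$y_i'=y_i\prod_{l\in I}(1-\eta_l\lambda_i)+\xi_i, \tag{17}$$
where $|\xi_i|$ is at most $K$ times the largest value of $|\partial_i\ell_0|$ at the points visited. By (16), $|\xi_i|\le K$ for output weights. For hidden weights, $|\xi_i|\le K(1+\|\omega\|)$, with $\omega$ taken at $y$.

Each factor with $l\ne i$ has constant sign and modulus at least $\varepsilon$. The factor with $l=i$ equals $\pm\varepsilon$ at the ends of $Q_i$. By the Poincaré–Miranda theorem, the coordinates in $I$ can be sent to prescribed values $y_i^\circ$ whenever
$$\varepsilon^d|y_i|\ge|y_i^\circ|+\sup|\xi_i|\qquad(i\in I). \tag{18}$$

*Step 2: Output weights.* Suppose that $\partial_iE_0\equiv0$ on $\mathcal R$ for an output weight $i$. Then that weight equals $-\partial_i\ell_0/\lambda_i$ and is bounded on $\mathcal R$. But $\partial_iE_j(w)\ne0$ for some $j$, and a long step on example $j$ contradicts boundedness.

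By (∗), there is $y\in\mathcal R$ with $\partial_iE_0(y)\ne0$ for all output weights. A long step from $y$ makes all of them arbitrarily large. By Step 1, any values of the output weights can thus be reached from $y$ using example $0$ alone. This settles case 2.

*Step 3: Hidden weights can move.* Suppose that $\partial_{v_{ik}}E_0\equiv0$ on $\mathcal R$. Steps on example $0$ then leave $v_{ik}$ unchanged. Steering from $y$ to $\omega=0$ and using (16) shows that $v_{ik}=0$ at $y$. Steering instead to a point $y'$ with $\omega=(1,\dots,1)$ shows that $x^0_k=0$.

Thus $\partial_{v_{ik}}E_0$ is a nonzero multiple of $v_{ik}$, and $v_{ik}\equiv0$ on $\mathcal R$. But a step from $y'$ on an example with $x_k^j\ne0$ changes $v_{ik}$, a contradiction.

*Step 4: Reaching any target.* By Step 2, we can reach a point at which all $\omega_i$ are so large that $\partial_{\omega_i}E_0>0$. By Step 3 and (∗), we may assume that all partial derivatives of $E_0$ are nonzero there. A step with a large rate $s$ then gives $\omega_i\le-cs$ and $|v_{ik}|\ge cs$ for all $i,k$.

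Next steer $\omega$ to $(a,\dots,a)$, where $a$ is fixed. During this move, an output weight whose own step has not yet been taken stays negative, because its earlier factors in (17) are at least $\varepsilon$. Once its step has been taken, it is bounded independently of $s$, because it ends at $a$ and its later factors have modulus at least $\varepsilon$.

Thus all $\omega_i$ stay bounded above, which implies $|\omega_i|g(v_ix^0)\le|\zeta_0|+K$. Since $g'\le2g$, formula (16) gives
$$|\partial_{v_{ik}}\ell_0|\le Kg'(\zeta_0)(|\zeta_0|+K)\le K$$
along the move, uniformly in $s$. By (17), we arrive with $\omega=(a,\dots,a)$ and $|v_{ik}|\ge cs-K$.

Given any target, choose first $a$ and then $s$ so large that (18) holds with $I=\{1,\dots,d\}$. One more steering move reaches the target. ∎

## V. Illustrative Examples

The following examples are consequences of the theorems; no simulations are reported.

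### A. Parity Problem

The three-bit parity problem is trained in [1] with a 3-6-1 logistic network. Its targets and inputs satisfy Theorem 4(1). Take exponential multipliers with mean $4$ and $\delta_m=(m+1)^{-1/2}$. For almost every $\lambda$, the regularized error converges in probability to its global minimum at rate $m^{-1/2}$. This holds even if all weights start at zero.

### B. A Landscape with Many Wells

Let $J=2$ and
$$\ell_{0,1}(w)=a\sum_i(1-\cos w_i)\pm\sum_iw_i,\qquad a>0 .$$
Theorem 4(2) applies, and the global minimizer is $0$. For large $a$, there are at least $3^d-1$ spurious minima, behind barriers of height of order $a$. At each of them $\nabla E_0=-\nabla E_1=(1,\dots,1)$, so $S$ has rank one.

Nevertheless, with $\kappa=4$, the schedule $\delta_m=(m+1)^{-1/2}$ succeeds for every $a$ and $d$ and almost every $\lambda$. By Theorem 3, the slightly faster schedule $(m+1)^{-1/2}/\log(m+2)$ can be trapped in any of the wells.

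## VI. Conclusion

A dynamic learning rate based on the best observed error can make online BP globally convergent without convexity. When the variance of its multiplier is four times the mean, the restoring force of each nondegenerate well cancels in mean square, and $\sum\delta_m^2=\infty$ becomes the exact condition for global convergence. The result covers single-hidden-layer logistic networks of any width with generic weight decay. Deeper networks, degenerate stationary points, the range $\kappa>4$ and useful bounds on the waiting time remain open.
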